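\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}

\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bpsi}{{\boldsymbol{\psi}}}
\newcommand{\bsigma}{{\boldsymbol{\sigma}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\def\bb{{\mathbf b}} \def\bh{{\mathbf h}} \def\bj{{\mathbf j}}
\def\br{{\mathbf r}} \def\bx{{\mathbf x}} \def\by{{\mathbf y}}
\def\bz{{\mathbf z}} \def\bA{{\mathbf A}} \def\bF{{\mathbf F}}
\def\bzero{{\mathbf 0}} \def\bone{{\mathbf 1}} \def\cF{{\mathcal F}}

\begin{document}

\title{A Short Convergence Proof for Least Squares Temporal Difference Actor-Critic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the least squares temporal difference actor-critic algorithm proposed by Moazzez Estanjini et al.\ for Stochastic Shortest Path (SSP) problems. We give a self-contained proof of its convergence, about one page long, whose only probabilistic tool is the strong law for bounded martingale differences. The proof works with Ces\`aro means throughout. It shows that the lower limit of the gradient norm is at most an explicit constant times $1-\lambda$, where $\lambda$ is the trace parameter. The published statement needs repair: it omits uniformity hypotheses on which its proof relies, and its eligibility trace is off by one index and is never reset. We prove the repaired statement and justify the repairs by examples.
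\end{abstract}

\begin{keywords}
Markov Decision Processes, actor-critic methods, least squares temporal differences, Ces\`aro means.
\end{keywords}

\section{Introduction}

Markov Decision Processes (MDPs) that arise in robot motion control are often too large to solve exactly. Actor-critic methods search instead within a parameterized family of policies. A critic learns from a sample path, while an actor uses its estimates to adjust the parameters at a slower rate.

Moazzez Estanjini, Ding, Lahijanian, Wang, Belta and Paschalidis \cite{source} proposed such a method for Stochastic Shortest Path (SSP) problems, with a Least Squares Temporal Difference (LSTD) critic \cite{BB}. Their main result (Theorem III.1 of \cite{source}) asserts that the gradient of the expected total cost falls below any given $\epsilon$ infinitely often, provided that $\lambda$ is close enough to $1$.

Their proof is a reduction to the work of Konda and Tsitsiklis \cite{Konda,KT}. It uses a tracking theorem, with nine conditions, for linear stochastic approximation driven by a slowly varying Markov chain. It then relies on \cite{KT} for the verification of most of these conditions and for the whole analysis of the actor. A second-order method was later analyzed in \cite{WP}. Other analyses of related algorithms use the ODE method \cite{DM,MCLZ}; the recent two-time-scale theorem of \cite{MCLZ} requires a globally stable equilibrium, which need not exist here.

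In this paper we replace this machinery by a direct calculation. The critic's step-size is $1/k$, so its iterates are arithmetic means. The actor's step-sizes are monotone, so summation by parts controls it through arithmetic means as well. We may therefore discard every term whose Ces\`aro mean tends to zero. After that, one telescoping identity gives the limits of both critic iterates. We need no tracking theorem, ODE, mixing estimate, or summability of errors.

Several ingredients are borrowed. The gradient formula and the use of the scores as features are from \cite{KT,SMSM}, and the descent argument follows the outline of \cite{KT}. The role of the Fisher matrix is known from \cite{Kakade,PS}. Resetting the trace and bounding the bias due to discounting go back to \cite{MT,BaxBar}. Treating Markov noise by a Poisson equation is classical \cite{BMP}, as is the sample-path analysis of stochastic approximation through averages of the noise \cite{WCK}. Our contribution is to carry out the entire two-time-scale analysis in Ces\`aro means.

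We stress that the theorem of \cite{source} is false if read literally. We prove its conclusion, for all the step-sizes it allows, after stating the uniformity hypotheses inherited from \cite{KT} and correcting the recursion for the trace.

Sec.~\ref{S:form} sets up the problem, and Sec.~\ref{S:alg} states the algorithm and the theorem. The proof is in the Appendix, which can be read right after Sec.~\ref{S:alg}. Secs.~\ref{S:avg} and \ref{S:case} explain the repairs and are not used in the proof. Sec.~\ref{S:concl} concludes.

\paragraph*{\bf Notation} A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. Functions on a finite set are identified with column vectors, and $\bone$ is the constant function. We call a function of $\btheta$ \emph{regular} if it is bounded and uniformly continuous. Regularity is preserved by sums, products, bounded inverses, and composition with an everywhere continuous map. We often suppress the argument $\btheta$.

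\section{Problem Formulation}\label{S:form}

Consider a finite MDP with transition probabilities $p(\bj|\bx,u)$, initial state $\bx_0$, and cost-free termination state $\bx^*$. Let $\mathbb Y$ be the set of feasible state-action pairs $\by=(\bx,u)$, let $g(\by)$ be the one-step cost, and put $G=\|g\|_\infty$. For $\btheta\in\mathbb R^n$, the policy $\mu_\btheta$ chooses action $u$ at state $\bx$ with probability $\mu_\btheta(u|\bx)$. Its expected total cost from $\bx_0$ is $\bar\alpha(\btheta)$. The first two assumptions are made in \cite{source}.

\begin{ass}\label{A:proper}
Some stationary policy is proper, that is, it reaches $\bx^*$ with positive probability from every state.
\end{ass}

\begin{ass}\label{A:score}
For all $\btheta$, $\mu_\btheta(u|\bx)>0$ exactly when $(\bx,u)\in\mathbb Y$. The score $\bpsi_\btheta(\bx,u)=\nabla\ln\mu_\btheta(u|\bx)$ is continuously differentiable and satisfies $\|\bpsi_\btheta(\by)\|\le B$.
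\end{ass}

Let $\bsigma_\btheta$ be the distribution of $(\bx_0,u_0)$ under $\mu_\btheta$. Define the substochastic matrix $P_\btheta$ by $(P_\btheta f)(\bx^*,u)=0$ and
\[
(P_\btheta f)(\bx,u)=\sum_{(\bj,\nu)\in\mathbb Y}p(\bj|\bx,u)\mu_\btheta(\nu|\bj)f(\bj,\nu)
\]
for $\bx\ne\bx^*$. Each $\mu_\btheta$ can follow any path that the proper policy can, so $N=(I-P)^{-1}=\sum_{t\ge0}P^t$ is finite. With $Q=Ng$ we have $\bar\alpha=\bsigma'Q$. Put
\[
T=\bsigma'N\bone\ge1,\qquad \avg f=\bsigma'Nf/T .
\]
Thus $T$ is the expected length of a trajectory, and $\avg f$ is the mean of $f$ under a probability distribution on $\mathbb Y$, namely the normalized expected numbers of visits. We apply $\avg\cdot$ and $P$ entrywise to vector- and matrix-valued functions, and we write $\bF=\avg{\bpsi\bpsi'}$ for the Fisher matrix. Differentiating $\sum_u\mu_\btheta(u|\bx)=1$ gives
\begin{equation}\label{E:zero}
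\sum_u\mu_\btheta(u|\bx)\bpsi_\btheta(\bx,u)=\bzero,\quad\text{so}\quad P\bpsi=\bzero .
\end{equation}

\begin{ass}\label{A:unif}
There are constants $L,a>0$ such that:
\begin{enumerate}
\item $\|N_\btheta\|_\infty\le L$ for all $\btheta$, i.e., expected termination times are bounded;
\item $\bpsi_\btheta$ is uniformly continuous in $\btheta$;
\item $\br'\bF(\btheta)\br\ge a\|\br\|^2$ for all $\btheta$ and $\br$.
\end{enumerate}
\end{ass}

Assumption~\ref{A:unif} is not listed in \cite{source}, but it enters there through \cite{KT}. That work assumes uniform recurrence to a reference state (here $\bx^*$), a bounded derivative of $\bpsi_\btheta$, and uniformly linearly independent features. Item 1 cannot be dropped (Sec.~\ref{S:ex1}), and some linear independence is needed for the critic to be defined. Item 3 excludes Boltzmann policies with linear exponents on all of $\mathbb R^n$; Corollary~\ref{C:local} gives a local statement that applies to them. We do not assume irreducibility or aperiodicity.

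For $\lambda\in[0,1)$ define
\[
Q^\lambda=(I-\lambda P)^{-1}g,\quad \bh=\avg{\bpsi Q^\lambda},\quad \br^*=\bF^{-1}\bh .
\]
Since $\nabla\mu=\mu\bpsi$ is bounded, $P$ and $\bsigma$ are regular. Under Assumption~\ref{A:unif}, so are $\bpsi$, $N$, $T$, $1/T$, $Q$, $\bar\alpha$, $Q^\lambda$, $\bF$, $\bh$ and $\br^*$.

\begin{lemma}\label{L:grad}
Under Assumptions \ref{A:proper}--\ref{A:unif}, $\nabla\bar\alpha=T\avg{\bpsi Q}$. In particular, $\nabla\bar\alpha$ is regular. Moreover,
\[
\|\nabla\bar\alpha-T\bh\|\le\delta:=(1-\lambda)BGL^3 .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ denote multiplication by the $i$th component of $\bpsi$. Then $\partial_i\bsigma'=\bsigma'\Psi$ and $\partial_iP=P\Psi$, so $\partial_iN=NP\Psi N$ and
\[
\partial_i\bar\alpha=\bsigma'(I+NP)\Psi Q=\bsigma'N\Psi Q .
\]
This is the first claim. Next,
\[
Q-Q^\lambda=(1-\lambda)(I-\lambda P)^{-1}PQ
\]
has maximum norm at most $(1-\lambda)L^2G$. The bound follows because $T\le L$ and $\|\bpsi\|\le B$.
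\end{proof}

\section{Actor-Critic Algorithm Using LSTD}\label{S:alg}

\subsection{The Algorithm}

Write $\by_k=(\bx_k,u_k)$. If $\bx_k\neq\bx^*$, put $\chi_k=1$ and draw $\bx_{k+1}$ from $p(\cdot|\bx_k,u_k)$. Otherwise put $\chi_k=0$ and restart at $\bx_{k+1}=\bx_0$. In both cases draw $u_{k+1}$ from $\mu_{\btheta_k}(\cdot|\bx_{k+1})$.

\medskip
\noindent{\bf Initialization:} $\bz_0,\bb_0,\bA_0,\br_0$ are zero, and $\btheta_0$ is arbitrary.

\noindent{\bf Critic:} With $\gamma_0=1$ and $\gamma_k=1/k$ for $k\ge1$,
\begin{align}
\bz_{k+1}&=\lambda\chi_k\bz_k+\bpsi_{\btheta_k}(\by_{k+1}),\label{E:trace}\\
\bb_{k+1}&=\bb_k+\gamma_k[g(\by_k)\bz_k-\bb_k],\nonumber\\
\bA_{k+1}&=\bA_k+\gamma_k[\bz_k(\bpsi_{\btheta_k}(\by_{k+1})-\bpsi_{\btheta_k}(\by_k))'-\bA_k],\nonumber\\
\br_{k+1}&=-\bA_k^{-1}\bb_k.\nonumber
\end{align}
When $\bA_k$ is singular, set $\br_{k+1}=\br_k$; this choice is immaterial.

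\noindent{\bf Actor:}
\begin{equation}\label{E:actor}
\btheta_{k+1}=\btheta_k-\beta_k\Gamma(\br_k)\bpsi_{\btheta_k}(\by_{k+1})\bpsi_{\btheta_k}(\by_{k+1})'\br_k .
\end{equation}
Here $\Gamma$ is any positive continuous function with $\Gamma(\br)\|\br\|$ bounded, such as the choice $\min\{1,D/\|\br\|\}$ of \cite{source}. The $\beta_k$ are deterministic, positive and non-increasing, with
\begin{equation}\label{E:beta}
\sum_k\beta_k=\infty,\qquad k\beta_k\to0 .
\end{equation}
These are the step-size conditions of \cite{source}, whose further requirement $\sum_k\beta_k^2<\infty$ follows from them.

Only (\ref{E:trace}) differs from the recursions printed in \cite{source}, where the trace is $\bz_{k+1}=\lambda\bz_k+\bpsi_{\btheta_k}(\by_k)$. First, we index the score as in \cite{KT}, whose trace is the one used in the proof of \cite{source}. Second, the factor $\chi_k$ clears the trace whenever the state is reset. Sec.~\ref{S:avg} treats the algorithm without this factor.

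\begin{thm}[Actor Convergence]\label{T:actor}
Under Assumptions \ref{A:proper}--\ref{A:unif} and (\ref{E:beta}), for every $\lambda\in[0,1)$,
\begin{equation}\label{E:main}
\liminf_k\|\nabla\bar\alpha(\btheta_k)\|\le(1-\lambda)BGL^3\quad\text{w.p.1.}
\end{equation}
Hence, given $\epsilon>0$, every $\lambda$ sufficiently close to $1$ yields $\liminf_k\|\nabla\bar\alpha(\btheta_k)\|<\epsilon$ w.p.1.
\end{thm}

The iterates are not assumed bounded. When they are, the uniformity comes from compactness.

\begin{cor}\label{C:local}
Suppose only Assumptions \ref{A:proper}, \ref{A:score} and (\ref{E:beta}). Let $\Theta$ be a closed ball on which $\bF$ is nonsingular, and let $L=\max_\Theta\|N_\btheta\|_\infty$. Then (\ref{E:main}) holds on the event that all $\btheta_k$ lie in $\Theta$. Given a neighborhood of the set of stationary points, for $\lambda$ close enough to $1$ the iterates visit it infinitely often w.p.1 on that event.
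\end{cor}

\section{The trace without reset and the average cost}\label{S:avg}

If the trace is not cleared, the algorithm charges the costs of one trajectory to actions taken in earlier ones. It then optimizes the cost per step, $\rho=\bar\alpha/T=\avg g$, which is the criterion of \cite{KT}. The same proof covers this version.

\begin{thm}\label{T:avg}
Under the hypotheses of Theorem~\ref{T:actor}, with $\chi_k$ deleted from (\ref{E:trace}),
\[
\liminf_k\|\nabla\rho(\btheta_k)\|\le8(1-\lambda)BGL^2\quad\text{w.p.1.}
\]
\end{thm}

\begin{proof}
Let $\hat P$ be $P$ with its zero rows replaced by $\bsigma'$. Put $R=(I-\lambda\hat P)^{-1}$ and $\hat\bh=\avg{\bpsi\,Rg}$. The proof of (\ref{E:key}) in the Appendix now gives the same identity with $\hat P$ in place of $P$. Hence Theorem~\ref{T:critic} holds with $\hat\bh$ in place of $\bh$. The descent argument then applies to $\rho$, with $T$ replaced by $1$, once we have an analogue of Lemma~\ref{L:grad}.

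Put $Hf=N(f-\avg f\bone)$, so that $\|H\|_\infty\le2L$. The gradient formula for the costs $g$ and $\bone$, together with the quotient rule, gives $\nabla\rho=\avg{\bpsi\,Hg}$, which is regular. Since $\bsigma'Hf=0$, we have $(I-\hat P)Hf=f-\avg f\bone$. Applying $R$ yields
\[
Rf=\frac{\avg f}{1-\lambda}\bone+Hf-(1-\lambda)R\hat PHf .
\]
Now $\avg\bpsi=\bzero$ by (\ref{E:zero}), and $\|(1-\lambda)R\|_\infty=1$. So $\|\avg{\bpsi\,Rf}\|\le4BL\|f\|_\infty$ for every $f$. The same identity with $f=g$ gives $\nabla\rho-\hat\bh=(1-\lambda)\avg{\bpsi\,R\hat PHg}$, whose norm is therefore at most $8(1-\lambda)BGL^2$.
\end{proof}

\section{Case study}\label{S:case}

We examine the three repairs in turn. The two examples have states $\bx_0$ and $\bx^*$ only, a single action at $\bx^*$, and a scalar parameter $\theta$. Put
\[
c=(2+\cos\theta)/4,\qquad s=(2+\sin\theta)/4 .
\]
A pair of independent bits with means $c$ and $s$ has a smooth periodic score. Its Fisher information is bounded away from zero, because $\nabla c$ and $\nabla s$ never vanish together.

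\subsection{The printed hypotheses do not suffice}\label{S:ex1}

At $\bx_0$ take three actions with probabilities proportional to $1$, $e^\theta$ and $e^{-\theta}$. The first terminates at no cost. The other two stay at $\bx_0$ and cost $1$ and $-1$, respectively. Assumptions \ref{A:proper} and \ref{A:score} hold, and the restarted chain is irreducible and aperiodic. But $\bar\alpha=e^\theta-e^{-\theta}$ has derivative at least $2$ everywhere, so no algorithm achieves the conclusion of the theorem.

If the two bits above are appended to the action, with no effect on costs or transitions, then items 2 and 3 of Assumption~\ref{A:unif} hold as well. Thus item 1 cannot be dropped.

\subsection{The index of the trace}

With the printed recursion, $\bz_{k+1}$ is known before $\by_{k+1}$ is drawn. In the notation of the Appendix, (R1), (R2) and (\ref{E:zero}) then give
\[
\bz_k\bpsi_k(\by_k)'\sim\bz_{k+1}\bpsi_k(\by_{k+1})'\sim\bzero ,
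\]
and likewise $\bz_k\bpsi_k(\by_{k+1})'\sim\bzero$. So the matrix $\bA_k$ that the critic inverts would tend to zero on every problem satisfying our assumptions. We therefore regard the printed index as a misprint.

\subsection{The reset of the trace}

Let the action at $\bx_0$ be a pair $(i,l)$ of independent bits with means $c$ and $s$. It costs $i$, terminates if $l=1$, and stays at $\bx_0$ otherwise. Assumptions \ref{A:proper}--\ref{A:unif} hold, $\bar\alpha=c/s$, and
\[
\nabla\bar\alpha=-\frac{W}{(2+\sin\theta)^2},\qquad W=1+2\sin\theta+2\cos\theta .
\]
Delete $\chi_k$ from (\ref{E:trace}). We claim that, for every $\lambda\in[0,1)$, $\lim_k|\nabla\bar\alpha(\theta_k)|>1/18$ w.p.1.

Up to an additive constant, $(Rg)(\bx_0,(i,l))$ equals $i-l\lambda c/(1+\lambda s)$. The state $\bx_0$ has weight $1/(1+s)$, so
\[
\hat h=\frac{1}{1+s}\Big(\nabla c-\frac{\lambda c\nabla s}{1+\lambda s}\Big)
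=-\frac{4\sin\theta+\lambda W}{16(1+s)(1+\lambda s)} .
\]
At a zero of $\hat h$ we have $|W|>1/2$. Otherwise $|\sin\theta|\le1/8$ and $|\cos\theta|>7/8$, which force $|W|>1/2$. It thus suffices to show that $\theta_k$ converges to a zero of $\hat h$.

By (\ref{E:erg}) and the convergence of the critic,
\[
\theta_{k+1}=\theta_k-\beta_k(v(\theta_k)+e_k),
\]
where $v=\Gamma(\hat h/F)\hat h$ and $\epsilon_m:=\sup_{k\ge m-1}|\frac1k\sum_{j=1}^ke_j|\to0$ w.p.1. Summation by parts gives
\[
\Big|\sum_{k=m}^K\beta_ke_k\Big|\le\epsilon_m\Big(2m\beta_m+\sum_{k=m}^K\beta_k\Big).
\]
Let $J$ be a compact interval of positive length on which $v>0$. The steps tend to zero, so this bound shows that after some time the iterates cannot cross $J$, or any of its $2\pi$-translates, upward. Nor can they stay in $J$ forever. Where $v<0$, the same holds for downward crossings.

Since $v$ is periodic and takes both signs, $\theta_k$ is bounded. Since the zeros of $v$ are isolated, $\theta_k$ cannot oscillate across any interval. It therefore converges, and its limit is a zero of $v$. This proves the claim.

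\section{Conclusion}\label{S:concl}

We proved the convergence theorem of \cite{source}, in corrected form, from the strong law for martingale differences and summation by parts. The proof gives an explicit dependence on $\lambda$. It covers the total cost when the trace is reset, and the average cost when it is not.

\section*{Appendix: Convergence of the LSTD Actor-Critic Algorithm}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

For a function $f_\btheta(\by)$, write $f_k$ and $\avg f_k$ for $f$ and $\avg f$ evaluated at $\btheta=\btheta_k$. Let $\cF_k$ be the $\sigma$-field generated by $\by_0,\dots,\by_k$. Then $\btheta_k$, $\bz_k$ and $\chi_k$ are $\cF_k$-measurable. By (\ref{E:trace}) and (\ref{E:actor}), for some constant $C$,
\[
\|\bz_k\|\le B/(1-\lambda),\qquad\|\btheta_{k+1}-\btheta_k\|\le C\beta_k .
\]
Write
\[
a_k\sim c_k\quad\text{if}\quad\frac1k\sum_{j=1}^k(a_j-c_j)\to0\ \text{ w.p.1.}
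\]
This is an equivalence relation that respects sums and ignores $o(1)$ terms. We use three rules, in which $f$ is regular.

\smallskip
\noindent{\bf (R1)} \emph{If $a_k$ is bounded, then $a_kf_k(\by_k)\sim a_{k+1}f_k(\by_{k+1})$.}

Replacing $f_k$ by $f_{k+1}$ on the right changes it by $o(1)$, and then the sum of the differences telescopes.

\smallskip
\noindent{\bf (R2)} \emph{If $a_k$ is $\cF_{k+1}$-measurable and bounded by a constant, then $a_k\sim E[a_k|\cF_k]$.}

This is the strong law of large numbers for bounded martingale differences \cite{HH}.

\smallskip
\noindent{\bf (R3)} \emph{If $a_k\sim f(\btheta_k)$, then $\frac1k\sum_{j=1}^ka_j=f(\btheta_k)+o(1)$ w.p.1.}

Indeed, for each $\epsilon>0$, regularity gives a constant $C_\epsilon$ with $\|f(\btheta_j)-f(\btheta_k)\|\le\epsilon+C_\epsilon\|\btheta_j-\btheta_k\|$, and by (\ref{E:beta}),
\[
\frac1k\sum_{j=1}^k\|\btheta_j-\btheta_k\|\le\frac Ck\sum_{i=1}^{k-1}i\beta_i\to0 .
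\]

\begin{lemma}\label{L:avg}
For every regular $f_\btheta(\by)$,
\begin{align}
f_k(\by_{k+1})&\sim\avg f_k,\label{E:erg}\\
\bz_k\,(f-\lambda Pf)_k(\by_k)&\sim\avg{\bpsi f}_k.\label{E:key}
\end{align}
\end{lemma}

\begin{proof}
The function $q=N(f-\avg f\bone)$ is regular, and it satisfies $q-Pq=f-\avg f\bone$ and $\bsigma'q=0$. We have $E[q_k(\by_{k+1})|\cF_k]=(Pq)_k(\by_k)$, even at a restart, where both sides vanish. By (R1) and (R2),
\[
q_k(\by_k)\sim q_k(\by_{k+1})\sim(Pq)_k(\by_k).
\]
Hence $f_k(\by_k)\sim\avg f_k$, and (R1) gives (\ref{E:erg}).

Next, apply (R1), then (\ref{E:trace}), and then (R2) and (\ref{E:erg}):
\begin{align*}
\bz_kf_k(\by_k)&\sim\bz_{k+1}f_k(\by_{k+1})\\
&=\lambda\chi_k\bz_kf_k(\by_{k+1})+(\bpsi f)_k(\by_{k+1})\\
&\sim\lambda\bz_k(Pf)_k(\by_k)+\avg{\bpsi f}_k .
\end{align*}
This is (\ref{E:key}).
\end{proof}

\begin{thm}[Critic Convergence]\label{T:critic}
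W.p.1, $\bA_k$ is invertible for all large $k$, and $\br_k-\br^*(\btheta_k)\to\bzero$.
\end{thm}

\begin{proof}
Apply (\ref{E:key}) to $f=Q^\lambda$, and then to the components of $\bpsi$, recalling that $P\bpsi=\bzero$. This gives
\[
g(\by_k)\bz_k\sim\bh(\btheta_k),\qquad\bz_k\bpsi_k(\by_k)'\sim\bF(\btheta_k).
\]
Also $\bz_k\bpsi_k(\by_{k+1})'\sim\bzero$, by (R2) and (\ref{E:zero}). Since $\gamma_k=1/k$, the iterates $\bb_{k+1}$ and $\bA_{k+1}$ are the means over $1\le j\le k$ of $g(\by_j)\bz_j$ and $\bz_j(\bpsi_j(\by_{j+1})-\bpsi_j(\by_j))'$. By (R3),
\[
\bb_{k+1}=\bh(\btheta_k)+o(1),\qquad\bA_{k+1}=-\bF(\btheta_k)+o(1).
\]
As $\bF^{-1}$ and $\bh$ are bounded, $\bA_{k+1}$ is eventually invertible, and $\br_{k+2}=\br^*(\btheta_k)+o(1)=\br^*(\btheta_{k+2})+o(1)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{T:actor}:}

Put $\Delta_k=(\bar\alpha(\btheta_k)-\bar\alpha(\btheta_{k+1}))/\beta_k$, and consider the regular function $d=\Gamma(\br^*)\,\nabla\bar\alpha'\bpsi\bpsi'\br^*$. By (\ref{E:actor}), the mean value theorem, the regularity of $\nabla\bar\alpha$ and Theorem~\ref{T:critic}, we have $\Delta_k=d_k(\by_{k+1})+o(1)$ w.p.1. So (\ref{E:erg}) gives
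\begin{equation}\label{E:desc}
\Delta_k\sim\avg d_k .
\end{equation}
Since $\avg{\bpsi\bpsi'}\br^*=\bh$, Lemma~\ref{L:grad} gives
\[
\avg d=\Gamma(\br^*)\nabla\bar\alpha'\bh\ge\frac{\Gamma(\br^*)}{T}\,\|\nabla\bar\alpha\|\,(\|\nabla\bar\alpha\|-\delta).
\]
The factor $\Gamma(\br^*)/T$ is bounded away from zero, because $\br^*$ and $T$ are bounded.

Suppose that $\liminf_k\|\nabla\bar\alpha(\btheta_k)\|>\delta$ on a sample path where the limit in (\ref{E:desc}) holds. Then $\liminf_k\avg d_k>\kappa$ for some $\kappa>0$. By (\ref{E:desc}), the sums $S_k=\sum_{j=1}^k(\Delta_j-\kappa)$ are eventually positive, so $S_k\ge-M$ for some $M$ and all $k$. Summing by parts and using the monotonicity of $\beta_k$,
\begin{align*}
&\bar\alpha(\btheta_1)-\bar\alpha(\btheta_{K+1})-\kappa\sum_{k=1}^K\beta_k\\
&\qquad=\beta_KS_K+\sum_{k=1}^{K-1}(\beta_k-\beta_{k+1})S_k\ge-M\beta_1 .
\end{align*}
This is impossible, since $\bar\alpha$ is bounded and $\sum_k\beta_k=\infty$. \hfill$\blacksquare$

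\subsection*{Proof of Corollary~\ref{C:local}:}

All functions of $\btheta$ used above are continuous, hence regular, on the compact convex set $\Theta$. Apply (R2) after multiplying by the $\cF_k$-measurable indicator of $\{\btheta_k\in\Theta\}$. Every other step concerns a single sample path and is unchanged, which proves (\ref{E:main}) on the stated event. For the last assertion, $\|\nabla\bar\alpha\|$ is bounded away from zero on the part of $\Theta$ outside an open neighborhood of the stationary points. \hfill$\blacksquare$

\end{document}
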